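\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Up}{U_{\mathrm{prune}}}
\newcommand{\fpop}{f_{\mathrm{pop}}}
\newcommand{\femp}{f_{\mathrm{emp}}}

\title{A Short Proof that Greedy Pruning with Group Lasso\\ Recovers the Rank in Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rajaraman, Devvrit, Mokhtari and Ramchandran study a rank-$r$ matrix sensing problem fitted with $k\gg r$ columns and a smoothed group Lasso penalty. Their main theorem says that deleting the short columns of an approximate second-order stationary point leaves exactly $r$ columns and a small error. We give an elementary proof of this guarantee, in three short lemmas that cover the population and finite sample settings together. The statement needs one correction: with the printed parameters it is false for large $k$, because pruning can delete every column. It suffices to replace $r$ by $k$ in the smoothing parameter. Alternatively, one can keep the objective and the threshold, and multiply the two stationarity tolerances by $r/k$; this dependence on $k$ is optimal. Either way the original conclusions hold in full, with fewer samples and a weaker isometry condition.
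\end{abstract}

\section{Introduction}

A common way to obtain a small model is to train a large one, delete its small weights, and fine-tune what is left \cite{han}. When whole neurons are to be deleted, a group Lasso penalty \cite{yuanlin} is often added during training \cite{wen}. Rajaraman et al.\ \cite{rdmr} analyzed this procedure for symmetric matrix sensing, where a model $U\in\R^{d\times k}$ is trained so that $UU^T$ matches an unknown matrix $U_\star U_\star^T$ of rank $r$. Their main result (Theorems 3 and 4 of \cite{rdmr}; all our references are to the arXiv version) is that pruning returns exactly $r$ columns, accurate enough to serve as a warm start for fine-tuning.

We know of no proof other than theirs. For the population loss it takes nine lemmas and an intermediate theorem, and imports three more lemmas from the landscape analysis of Ge, Jin and Zheng \cite{gjz}. Several steps are then repeated for finite samples. This raises the following question:
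\begin{quote}
\textit{Can the number of surviving columns be read off directly from the stationarity conditions?}
\end{quote}

\textbf{Contributions.} We show that it can. Any $r+1$ columns of $U$ have a nontrivial linear combination that is orthogonal to $U_\star$. We use such a combination twice: once to bound the error of $UU^T$, and once to count columns. This removes the need for the landscape lemmas, for aligning $U$ with $U_\star$, and for all estimates of angles between the columns and the signal subspace. Sampling enters through a single operator norm, so one argument serves both settings.

The theorem cannot be proved exactly as printed, since Section~\ref{sec:negative} gives a counterexample. We prove its conclusions, for the same algorithm, after either of two changes to the parameters: a smaller smoothing parameter, or smaller tolerances. No other hypothesis is strengthened. The factor $k^2r^5$ in the sample size improves to $kr$ under the first change and to $k^2$ under the second.

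Several ingredients are not new. The plan of showing that columns are nearly orthogonal by rotating a pair of them, and then counting by diagonal dominance, is from \cite{rdmr}. We shorten the rotation step and apply diagonal dominance to a different matrix. Orthogonality of columns with distinct norms at exact critical points also appears in recent work on asymmetric factorizations \cite{csz}. Testing the Hessian on a rank-one direction built from a null vector of $U$ is standard for Burer--Monteiro factorizations \cite{bm,jbas}, and we use an approximate version of that test. Error bounds under much weaker isometry conditions are known with no penalty \cite{zhang} and with a nuclear norm penalty \cite{mz}. Those objectives are rotation invariant, so they do not yield column sparsity. We do not invoke any of these results.

\section{Setup and Algorithmic Framework}\label{sec:setup}

Let $U_\star\in\R^{d\times r}$ have rank $r$, and write $s=\sigma_r^\star$ for its smallest singular value. We observe $y_\ell=\langle A_\ell,U_\star U_\star^T\rangle+\varepsilon_\ell$ for $\ell\in[n]$, where the $\varepsilon_\ell$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the $A_\ell$. The model $U\in\R^{d\times k}$ has $k>r$ columns $u_1,\dots,u_k$. The two losses are
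\[
\cL_{\mathrm{pop}}(U)=\|UU^T-U_\star U_\star^T\|_F^2,
\qquad
\cL_{\mathrm{emp}}(U)=\frac1n\sum_{\ell=1}^n\big(\langle A_\ell,UU^T\rangle-y_\ell\big)^2 .
\]

\paragraph{Regularization.} Given $\lambda,\beta>0$, the objectives are $\fpop=\cL_{\mathrm{pop}}+\lambda\cR_\beta$ and $\femp=\cL_{\mathrm{emp}}+\lambda\cR_\beta$, where
\[
\cR_\beta(U)=\sum_{i=1}^k\frac{\|u_i\|^2}{\sqrt{\|u_i\|^2+\beta}}.
\]
We call $U$ an $(\epsilon,\gamma)$-SOSP (approximate second-order stationary point) of $f$ if $\|\nabla f(U)\|_F\le\epsilon$ and $\nabla^2f(U)\succeq-\gamma I$.

\paragraph{Greedy pruning.} The pruning phase of \cite[Algorithm 1]{rdmr} takes any $(\epsilon,\gamma)$-SOSP with $\|U\|_\op\le3$ and deletes each column of norm at most $2\sqrt\beta$. Call the result $\Up$. The guarantee to be proved is
\begin{equation}\label{eq:goal}
\Up\text{ has exactly $r$ columns,}\qquad\text{and}\qquad
\|\Up\Up^T-U_\star U_\star^T\|_F\le\tfrac12s^2 .
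\end{equation}
We assume throughout that $s\le5$. This covers the usual normalization $\|U_\star\|_\op=1$. It loses nothing, because \eqref{eq:goal} and $\|U\|_\op\le3$ together force $s^2\le18$.

\paragraph{Gradient and Hessian.} Put $E=UU^T-U_\star U_\star^T$ and $\bar A_\ell=(A_\ell+A_\ell^T)/2$. For $\femp$, define
\[
\|X\|_\cA^2=\frac1n\sum_\ell\langle A_\ell,X\rangle^2,\qquad
N=\frac1n\sum_\ell\varepsilon_\ell\bar A_\ell,\qquad
G=\frac1n\sum_\ell\langle A_\ell,E\rangle\bar A_\ell-N .
\]
For $\fpop$, set $\|X\|_\cA=\|X\|_F$, $N=0$ and $G=E$. For each column, let
\[
a_i=\|u_i\|,\qquad p_i=\sqrt{a_i^2+\beta},\qquad
D_i=\frac1{p_i}+\frac{\beta}{p_i^3},\qquad H_i=\frac1{p_i^3}+\frac{3\beta}{p_i^5},
\]
so that $1/p_i\le D_i\le2/\sqrt\beta$ and $D_i/p_i^2\le H_i\le4\beta^{-3/2}$. The $i$th term of $\cR_\beta$ equals $p_i-\beta/p_i$. Its gradient is $D_iu_i$ and its Hessian is $D_iI-H_iu_iu_i^T$. Expanding the loss at $U+tZ$ and writing $D=\mathrm{diag}(D_i)$, we get for either objective
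\begin{align}
\nabla f(U)&=4GU+\lambda UD,\label{eq:grad}\\
\nabla^2f(U)[Z,Z]&=4\langle G,ZZ^T\rangle+2\|UZ^T+ZU^T\|_\cA^2
+\lambda\sum_i\big(D_i\|Ze_i\|^2-H_i\langle u_i,Ze_i\rangle^2\big).\label{eq:hess}
\end{align}

\section{The printed parameters allow every column to be pruned}\label{sec:negative}

Theorems 3 and 4 of \cite{rdmr} assert \eqref{eq:goal} when, for suitable absolute constants,
\begin{equation}\label{eq:printed}
\beta=c_\beta\frac{s^2}{r},\qquad
\lambda=c_\lambda\frac{s^3}{\sqrt{kr}},\qquad
\gamma\le c_\gamma\frac{s^3}{\sqrt k\,r^{5/2}},\qquad
\epsilon\le c_\epsilon\frac{s^{7/2}}{\sqrt k\,r^{5/2}}.
\end{equation}
On columns much shorter than $\sqrt\beta$, the penalty is nearly a multiple of $\|U\|_F^2$, which is rotation invariant. A signal spread evenly over all $k$ columns therefore produces very little negative curvature.

\begin{theorem}\label{thm:negative}
Let $r=s=1$, $k\beta\ge8$ and $0<\lambda<2\sqrt\beta$. Put $\zeta=4\lambda/(k\beta^{3/2})$. Then $\fpop$ has a $(0,\zeta)$-SOSP and a $(\zeta,0)$-SOSP, each of operator norm at most $1$, from which pruning deletes every column.
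\end{theorem}

The proof is in Appendix~\ref{app:negative}. Under \eqref{eq:printed} we have $\zeta=\Theta(k^{-3/2})$, while tolerances of order $k^{-1/2}$ are allowed. So \eqref{eq:goal} fails for large $k$, whatever the four constants are. The same example refutes the finite sample statement: the $d^2$ noiseless measurements $d\,e_ie_j^T$ form an exact isometry and give $\femp=\fpop$. The example concerns the guarantee for all SOSPs, and says nothing about which point a particular optimizer finds.

The gap in \cite{rdmr} is in the last lemma of its Appendix B.1, which states that at most $r$ columns have a nonzero projection onto the range of $U_\star$. Its proof applies near-orthogonality to all columns, although that was established only for columns above the pruning threshold.

\section{Pruning keeps exactly $r$ columns: population analysis}\label{sec:pop}

Fix any constants $0<c_\beta\le1/25$ and $0<c_\lambda\le\sqrt{c_\beta}/20$. Choose any $m$ with $r\le m\le k$, and let
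\begin{equation}\label{eq:param}
\beta=c_\beta\frac{s^2}{m},\qquad
\lambda=c_\lambda\frac{s^3}{\sqrt{kr}},\qquad
\epsilon,\gamma\le\frac mk\cdot\frac{c_\lambda}{400}\cdot\frac{s^3}{\sqrt k\,r^{5/2}} .
\end{equation}

\begin{theorem}\label{thm:pop}
Under \eqref{eq:param}, the guarantee \eqref{eq:goal} holds for every $(\epsilon,\gamma)$-SOSP $U$ of $\fpop$ with $\|U\|_\op\le3$.
\end{theorem}

The two extreme values of $m$ give the two corrections.
\begin{enumerate}
\item With $m=k$, the values of $\lambda$, $\gamma$ and $\epsilon$ in \eqref{eq:printed} are all allowed (take $c_\gamma=c_\epsilon=c_\lambda/1000$). This is the printed theorem with $r$ replaced by $k$ in $\beta$.
\item With $m=r$, the objective and the pruning threshold are the printed ones, and the tolerances are multiplied by $r/k$. They then scale as $k^{-3/2}$. By Theorem~\ref{thm:negative}, this power of $k$ cannot be improved for either tolerance, even if the other is zero.
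\end{enumerate}

\paragraph{Proof sketch of Theorem~\ref{thm:pop}.} Consider an exact SOSP. By \eqref{eq:grad}, each nonzero column satisfies $Eu_i=-\frac\lambda4D_iu_i$, so it is an eigenvector of $E$ with a negative eigenvalue. Columns of different lengths have different eigenvalues, and so are orthogonal. Columns of equal length are also orthogonal, since otherwise rotating them into each other gives negative curvature. But $E$ is positive semidefinite on the orthogonal complement of the range of $U_\star$, so it has at most $r$ negative eigenvalues. Hence at most $r$ columns are nonzero.

At an approximate SOSP, we apply this count to the \emph{active} columns: those that are not tiny and that satisfy the eigenvector equation with small relative error. Every surviving column is active, and the inactive columns have small total mass. The full proof is in Appendix~\ref{app:pop}.

\section{Finite sample analysis}\label{sec:finite}

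We use the same restricted isometry property (RIP) as \cite{rdmr}.

\begin{assumption}\label{as:rip}
Every $X\in\R^{d\times d}$ of rank at most $2k$ satisfies $(1-\delta)\|X\|_F^2\le\|X\|_\cA^2\le(1+\delta)\|X\|_F^2$.
\end{assumption}

\begin{theorem}\label{thm:finite}
Let $\eta\in(0,1)$. Suppose that \eqref{eq:param} and Assumption~\ref{as:rip} hold, with
\[
\delta\le\frac{c_\lambda}{\sqrt{kr}},\qquad
n\ge\frac{48}{c_\lambda^2}\cdot\frac{\sigma^2}{s^4}\cdot\frac{k^2r}{m}\,\big(d+\log(1/\eta)\big).
\]
Then, with probability at least $1-\eta$, the guarantee \eqref{eq:goal} holds for every $(\epsilon,\gamma)$-SOSP $U$ of $\femp$ with $\|U\|_\op\le3$.
\end{theorem}

For comparison, \cite[Theorem 4]{rdmr} assumes $\|U_\star\|_\op=1$, $\delta\lesssim s^{3/2}/(\sqrt k\,r^{5/2})$ and $n\gtrsim\sigma^2s^{-4}dk^2r^5\log(d/\eta)$. Since $k^2r/m\le k^2$, those hypotheses imply ours for every $m$ when $d\ge2$. Appendix~\ref{app:finite} gives the proof, and also covers their sample size when $d=1$.

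\section{Conclusion}

The pruning guarantee of \cite{rdmr} comes down to counting negative eigenvalues. The columns that matter are nearly orthogonal approximate eigenvectors of the residual, and the residual has room for only $r$ of them. The remaining columns are harmless once the smoothing parameter or the tolerances are reduced by the factor $r/k$.

\appendix

\section{Failure of the printed parameters: Proof of Theorem~\ref{thm:negative}}\label{app:negative}

Let every column of $U$ equal $aU_\star$, where $0\le a\le k^{-1/2}$. Then $\|U\|_\op=\|U\|_F\le1$, and every column is pruned because $a^2\le\beta/8$. Also $E=(ka^2-1)U_\star U_\star^T\succeq(ka^2-1)I$, and all the $D_i$ equal a common value $D(a)$. Put $h(a)=4(ka^2-1)+\lambda D(a)$. Since $\lambda H_ia^2\le\zeta$, equations \eqref{eq:grad} and \eqref{eq:hess} give
\[
\nabla\fpop(U)=h(a)U,\qquad\nabla^2\fpop(U)\succeq(h(a)-\zeta)I .
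\]
Now $h(0)=-4+2\lambda/\sqrt\beta<0$, while $h(k^{-1/2})\ge\lambda/(2\sqrt\beta)\ge\zeta$. By continuity, $h$ takes both of the values $0$ and $\zeta$. These give the two required points. \qed

\section{Counting the active columns: Proof of Theorem~\ref{thm:pop}}\label{app:pop}

Put
\[
\kappa=\frac mk,\qquad\theta=\frac{\kappa}{100r^2},\qquad\tau=s^2\sqrt\kappa .
\]
The last condition of \eqref{eq:param} reads $\epsilon,\gamma\le\theta\lambda/4$. Note also that $c_\lambda\le1/100$ and $\beta\le1$.

Let $f$ be either objective, and let $U$ be an $(\epsilon,\gamma)$-SOSP of $f$ with $\|U\|_\op\le3$. We prove \eqref{eq:goal} under the deterministic condition
\begin{equation}\label{eq:det}
\delta\le\frac{c_\lambda}{\sqrt{kr}},\qquad\|N\|_\op\le\frac{c_\lambda\tau}{\sqrt{kr}} .
\end{equation}
For $\fpop$ this condition holds with $\delta=0$ and $N=0$.

We begin with two observations. First, let $\nu=\|G-E\|_\op$. Then
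\begin{equation}\label{eq:nu}
\nu\le\delta\|E\|_F+\|N\|_\op\le\frac{c_\lambda}{\sqrt{kr}}\big(\|E\|_F+\tau\big).
\end{equation}
This is the usual polarization bound (as in \cite{cp}). For a unit vector $x$ and $E\ne0$, the matrices $E/\|E\|_F\pm xx^T$ have rank at most $k+r+1\le2k$. Applying RIP to both and subtracting gives $|x^T(G+N-E)x|\le\delta\|E\|_F$. The case $E=0$ is immediate.

Second, for any $r+1$ indices there is a unit vector $z\in\R^k$ supported on them with $U_\star^TUz=0$. The vector $w=Uz$ then satisfies
\begin{equation}\label{eq:null}
w^TEw=\|U^Tw\|^2\ge(z^TU^Tw)^2=\|w\|^4 .
\end{equation}

\subsection{The error before pruning}

\begin{lemma}\label{lem:fit}
We have $\|E\|_F\le\tau/4$ and $\nu^2\le\kappa\lambda\sqrt\beta/10$.
\end{lemma}

\begin{proof}
Let $\xi_1\ge\dots\ge\xi_d$ be the eigenvalues of $E$. At most $k$ are positive and at most $r$ are negative. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $G$, with orthonormal eigenvectors $x_j$. Weyl's inequality gives $|\xi_j-\omega_j|\le\nu$.

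The gradient bounds the positive eigenvalues. By \eqref{eq:grad}, $\nabla f(U)^Tx_j=(4\omega_jI+\lambda D)U^Tx_j$. If $\xi_j>2\nu$, then $\omega_j\ge\xi_j-2\nu>0$ and $\|U^Tx_j\|^2\ge x_j^TEx_j\ge\omega_j-\nu\ge\xi_j-2\nu$. As $D$ is diagonal and positive, $\|\nabla f(U)^Tx_j\|^2\ge(\xi_j-2\nu)^3$. Summing over $j$,
\begin{equation}\label{eq:pos}
\sum_j(\xi_j-2\nu)_+^3\le\epsilon^2 .
\end{equation}

The Hessian bounds the negative eigenvalues. Take $z$ and $w$ as in \eqref{eq:null}. By \eqref{eq:pos} we have $\xi_1\le2\nu+\epsilon^{2/3}$, and so $\|w\|^2\le2\nu+\epsilon^{2/3}$. Apply \eqref{eq:hess} to $Z=x_dz^T$, for which $UZ^T=wx_d^T$. Since $\delta\le1/2$,
\[
-\gamma\le4\omega_d+12\|w\|^2+2\lambda/\sqrt\beta .
\]
As $\gamma\le\lambda/\sqrt\beta$, it follows that $-\xi_d\le7\nu+3\epsilon^{2/3}+\lambda/\sqrt\beta$.

Use this bound for the negative eigenvalues, and \eqref{eq:pos} with H\"older's inequality for the positive ones:
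\[
\|E\|_F\le9\sqrt k\,\nu+(k^{1/6}+3\sqrt r)\,\epsilon^{2/3}+\lambda\sqrt{r/\beta}.
\]
By \eqref{eq:nu}, the first term is at most $0.09(\|E\|_F+\tau)$. By \eqref{eq:param}, $\epsilon^{2/3}\le\tau/(1000k^{1/3}r^{5/3})$, so the second is at most $0.004\tau$. The third equals $(c_\lambda/\sqrt{c_\beta})s^2\sqrt{m/k}\le0.05\tau$. Hence $\|E\|_F\le\tau/4$.

Finally, \eqref{eq:nu} now gives $\nu^2\le2\kappa c_\lambda^2s^4/(kr)$, whereas $\lambda\sqrt\beta=c_\lambda\sqrt{c_\beta}\,s^4/\sqrt{krm}\ge20c_\lambda^2s^4/(kr)$.
\end{proof}

\subsection{At most $r$ columns are active}

Let $W=-4G/\lambda$. By \eqref{eq:grad}, the $i$th column of $\nabla f(U)$ is $g_i=\lambda(D_iu_i-Wu_i)$. Call column $i$ \emph{active} if
\[
a_i^2\ge\kappa\beta\qquad\text{and}\qquad\|g_i\|\le\theta\lambda D_ia_i .
\]
For an active $i$ and any $j$, these two conditions give
\begin{equation}\label{eq:active}
p_i^2\le2a_i^2/\kappa\qquad\text{and}\qquad
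\big|u_j^TWu_i-D_i\langle u_i,u_j\rangle\big|\le\theta D_ia_ia_j .
\end{equation}

\begin{lemma}\label{lem:orth}
If $i\ne j$ are active, then $|\langle u_i,u_j\rangle|\le a_ia_j/(3r)$.
\end{lemma}

\begin{proof}
Assume $a_i\le a_j$, so that $D_i\ge D_j$. Put $\rho=|\langle u_i,u_j\rangle|/(a_ia_j)$ and $t=1-D_j/D_i\in[0,1)$. Since $W$ is symmetric, using \eqref{eq:active} in both orders gives $(D_i-D_j)\rho\le\theta(D_i+D_j)$. Hence
\begin{equation}\label{eq:first}
t\rho\le2\theta .
\end{equation}

Now apply \eqref{eq:hess} to the rotation direction $Z=u_je_i^T-u_ie_j^T$. Here $UZ^T+ZU^T=0$ and $ZZ^T=u_iu_i^T+u_ju_j^T$. Dividing by $\lambda$ and dropping the term in $H_j$,
\begin{align*}
H_i\rho^2a_i^2a_j^2
&\le D_ia_j^2+D_ja_i^2-u_i^TWu_i-u_j^TWu_j+\tfrac\gamma\lambda(a_i^2+a_j^2)\\
&\le tD_i(a_j^2-a_i^2)+4\theta D_ia_j^2 .
\end{align*}
The second line uses $u_i^TWu_i\ge(1-\theta)D_ia_i^2$ and the same bound for $j$. It also uses $\gamma/\lambda\le\theta/4\le\theta D_i$, which holds because $p_i\le\sqrt{10}$.

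On the left, $H_ia_i^2\ge D_ia_i^2/p_i^2\ge\kappa D_i/2$. On the right, $p_iD_i=1+\beta/p_i^2\ge p_jD_j$ gives $p_i\ge(1-t)p_j$, and so
\[
a_j^2-a_i^2=p_j^2-p_i^2\le2tp_j^2\le4ta_j^2/\kappa .
\]
Dividing by $\kappa D_ia_j^2/2$, we obtain
\[
\rho^2\le8(t/\kappa)^2+8\theta/\kappa .
\]
If $\rho>1/(3r)$, then \eqref{eq:first} gives $t/\kappa\le0.06/r$. Then $\rho^2\le(0.0288+0.08)/r^2<1/(9r^2)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
At most $r$ columns are active.
\end{lemma}

\begin{proof}
Suppose that $r+1$ columns are active, and take $z$ supported on them and $w=Uz$ as in \eqref{eq:null}. For these columns put $b_i=a_i\sqrt{D_i}$, so that $b_i^2\ge a_i^2/p_i\ge\kappa p_i/2\ge\kappa\sqrt\beta/2$. By \eqref{eq:active}, $u_i^TWu_i\ge(1-\theta)b_i^2$. For $i\ne j$, Lemma~\ref{lem:orth}, \eqref{eq:active} and the symmetry of $W$ give
\[
|u_i^TWu_j|\le\Big(\frac1{3r}+\theta\Big)\min(D_i,D_j)\,a_ia_j\le\Big(\frac1{3r}+\theta\Big)b_ib_j .
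\]
Since $\sum_{i\ne j}|z_ib_i||z_jb_j|\le r\sum_iz_i^2b_i^2$, it follows that
\[
w^TWw\ge\Big(\frac23-(r+1)\theta\Big)\sum_iz_i^2b_i^2\ge\frac{\kappa\sqrt\beta}{4}.
\]
On the other hand, \eqref{eq:null} and Lemma~\ref{lem:fit} give
\[
w^TWw=-\frac4\lambda\,w^TGw\le\frac4\lambda\big(\nu\|w\|^2-\|w\|^4\big)\le\frac{\nu^2}{\lambda}\le\frac{\kappa\sqrt\beta}{10},
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

A column that survives pruning has $a_i^2>4\beta$, so $D_ia_i\ge a_i/p_i>1/4$. Since $\|g_i\|\le\epsilon\le\theta\lambda/4$, it is active. By Lemma~\ref{lem:count}, at most $r$ columns survive.

A deleted column has $a_i^2\le4\beta$, so $D_i\ge1/\sqrt{5\beta}$. At most $r$ deleted columns are active. Each of the others fails one of the two conditions for being active, so it has $a_i^2<\kappa\beta$ or $a_i^2<5\beta\|g_i\|^2/(\theta\lambda)^2$. Since $\sum_i\|g_i\|^2\le(\theta\lambda/4)^2$ and $\kappa k=m$,
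\begin{equation}\label{eq:mass}
\sum_{i\text{ deleted}}a_i^2\le4r\beta+\kappa k\beta+\tfrac5{16}\beta\le6m\beta\le\frac{s^2}4 .
\end{equation}
With Lemma~\ref{lem:fit}, this gives
\[
\|\Up\Up^T-U_\star U_\star^T\|_F\le\|E\|_F+\sum_{i\text{ deleted}}a_i^2\le\frac{s^2}2 .
\]
If fewer than $r$ columns survived, some unit vector $x$ in the range of $U_\star$ would be orthogonal to all of them. The error would then be at least $\|U_\star^Tx\|^2\ge s^2$. So exactly $r$ columns survive, and \eqref{eq:goal} holds. \qed

\begin{remark}
Before \eqref{eq:mass}, the argument needs only $m/k\le\kappa\le1$ and $\epsilon,\gamma\le\theta\lambda/4$. Taking $m=r$ and $\kappa=1$ shows that, even with the printed parameters \eqref{eq:printed}, at most $r$ columns survive. What can fail there is the bound on the deleted mass.
\end{remark}

\section{Bounding the noise: Proof of Theorem~\ref{thm:finite}}\label{app:finite}

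By Appendix~\ref{app:pop}, it suffices to show that $\|N\|_\op\le t:=c_\lambda\tau/\sqrt{kr}$ with probability at least $1-\eta$. We may assume $\sigma>0$. Condition on the $A_\ell$. For a unit vector $x$, the variable $x^TNx$ is a centered Gaussian with variance $\sigma^2\|xx^T\|_\cA^2/n\le2\sigma^2/n$.

The unit sphere of $\R^d$ has a $1/4$-net of at most $9^d$ points, and $\|N\|_\op$ is at most twice the maximum of $|x^TNx|$ over such a net \cite[Lemmas 5.2 and 5.4]{ver}. The assumed sample size gives $nt^2/(16\sigma^2)\ge3(d+\log(1/\eta))$. A union bound therefore yields
\[
\mathbb P\big(\|N\|_\op>t\big)\le2\cdot9^d\exp\Big(-\frac{nt^2}{16\sigma^2}\Big)\le2\cdot9^de^{-3d}\eta^3\le\eta .
\]
When $d=1$, $N$ is a scalar Gaussian and $\mathbb P(|N|>t)\le e^{-nt^2/(4\sigma^2)}$, so the term $d$ can be dropped from the sample size. \qed

\end{document}
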